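# Listing Minimally Infeasible Subsystems with an Exponent of Order √n

Claude

*Autonomous unpublished manuscript*

*The minimally infeasible subsystems of m linear inequalities in n variables are the supports of the vertices of an alternative polyhedron. Under degeneracy, pivoting on this polyhedron may visit on the order of $m^{n+1}$ bases even when there are few vertices. We show that all these subsystems can be listed, and the list proved complete, in time $v^{\sqrt{2n}+O(1)}$ times a polynomial in the input length. Here v counts the vertices and the extreme directions of the polyhedron. If all of these have at most s nonzero components, the exponent is also at most $s+O(1)$. Under standard complexity assumptions, both bounds fail if the extreme directions are ignored.*

Let $A$ be a rational $m\times n$ matrix and $b$ a rational $m$-vector such that $Ax\le b$ has no solution. A subsystem is *minimally infeasible* if it has no solution while each of its proper subsystems has one. Gleeson and Ryan [8] proved that the index sets of these subsystems are exactly the supports of the vertices of

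$$Q=\{y\in\mathbb R^m \mid y^TA=0,\ y^Tb=-1,\ y\ge 0\}.$$

(They write $y^Tb\le -1$, which gives the same vertices.) Equivalently, these sets are the supports of those extreme rays of $\{y\ge 0\mid y^TA=0\}$ that satisfy $y^Tb<0$. They proposed to list the vertices by Dyer's pivoting method [6]. Its cost is proportional to the number of feasible bases, and one degenerate vertex can have very many bases.

Later work has dealt with degeneracy in special cases. The vertices can be listed in time polynomial in input and output for simple polytopes [3], simplicial polytopes [4], network polyhedra [13], and 0/1 polytopes [5]. The standard general methods all have bad instances [2].

Khachiyan, Boros, Borys, Elbassioni and Gurvich [12] proved that it is NP-complete to decide whether a list of minimally infeasible subsystems can be extended. Their result does not cover bounded $Q$, or lists that also contain the extreme directions. There the central question is how to recognize a complete list [11]. Joswig and Ziegler [10] give a homological test, and Allamigeon, Id-Sahra and Strub [1] give certificates modeled on triangulations of the normal fan. Both can require exponential size. As far as we know, the exponent in every published time bound for arbitrary degenerate systems in $n$ variables grows at least linearly with $n$.

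We reduce this exponent to $\sqrt{2n}+O(1)$, with the number of vertices and extreme directions as the base. No assumption is made about degeneracy. When $Q$ is bounded, the base is just the number of minimally infeasible subsystems. This happens, for instance, when all components of $b$ are negative, as in the systems that express strict linear separation.

As in the primal–dual method of Bremner, Fukuda and Marzetta [4], we compare the cone generated by the rays found so far with the full cone. Unlike that method, ours never lists the facets of the smaller cone. It uses only the fact that the rays on a facet that cuts the full cone have supports covering every index. The case of small supports is a polyhedral counterpart of the known result on transversals of hypergraphs with small edges [7].

Our bound is not polynomial when both $n$ and the supports are unrestricted, and we do not claim that the exponent is optimal.

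## 1. Completing a List of Minimally Infeasible Subsystems

The *support* of a vector $y$, written $\operatorname{supp}y$, is the set of indices of its nonzero components. A *generator* of $Q$ is a vertex of $Q$ or an extreme ray of its recession cone $\{y\ge0\mid y^TA=0,\ y^Tb=0\}$. We represent a ray by its primitive integer vector. Let $\ell$ be the encoding length of $(A,b)$. Every generator has encoding length polynomial in $\ell$. All constants hidden by $O(1)$ are absolute.

**Theorem 1.** *There is a deterministic algorithm with the following property. Its input is an infeasible rational system $Ax\le b$ in $n$ variables and a list of $k\ge1$ generators of $Q$, each with at most $s$ nonzero components. It either returns a generator that is not in the list, or correctly reports that the list is complete. Its running time is*

$$k^{\kappa+O(1)}\,\ell^{O(1)},\qquad\text{where }\ \kappa=\min\{\,s+1,\ \lceil\sqrt{2n+2}\,\rceil\,\}.$$

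*Consequently, if $Q$ has $v$ generators, each with at most $s$ nonzero components, then all minimally infeasible subsystems can be listed by an algorithm that halts within time $v^{\kappa+O(1)}\ell^{O(1)}$. Neither $v$ nor $s$ has to be known in advance.*

The first bound depends only on the given list, however many generators are missing from it.

**Example.** Consider the $m=2nh$ inequalities

$$c\,x_j\le -1,\qquad j=1,\dots,n,\quad c=\pm1,\dots,\pm h .$$

Here $Q$ is bounded. A minimally infeasible subsystem consists of two inequalities in the same variable with coefficients of opposite sign, so $v=nh^2$. Such a pair, together with any one inequality for each other variable, is a feasible basis. Thus there are $nh^2(2h)^{n-1}$ feasible bases, which is of order $m^{n+1}$ for fixed $n$. Theorem 1 applies with $s=2$ and gives a polynomial whose degree does not depend on $n$.

More generally, whenever $v\le m^{O(1)}$, the theorem gives the time bound $m^{O(\sqrt n)}\ell^{O(1)}$, whatever the sizes of the subsystems.

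The proof needs four lemmas. They concern an arbitrary cone

$$K=\Big\{z\in\mathbb R^E \;\Big|\; z\ge0,\ \sum_{i\in E}z_ip_i=0\Big\},$$

where $E$ is finite and the $p_i$ are rational vectors. We assume that no coordinate vanishes on all of $K$. Such coordinates can be found by linear programming and deleted. Then $K$ contains a strictly positive vector, and its linear span is $V=\{z\mid\sum z_ip_i=0\}$.

For $U\subseteq E$, let $\operatorname{rk}U$ be the dimension of the span of $\{p_i\mid i\in U\}$. We use three standard facts (see [14]):

- The extreme rays of $K$ are its nonzero vectors of minimal support.
- An extreme ray with support in $U$ has at most $\operatorname{rk}U+1$ nonzero components.
- A rational point of $K$ can be written as a nonnegative combination of extreme rays in polynomial time.

Throughout, $L$ is a set of extreme rays of $K$, and $C$ is the cone that it generates. For $R\subseteq L$, put

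$$y_R=\sum_{r\in R}r,\qquad U(R)=\operatorname{supp}y_R=\bigcup_{r\in R}\operatorname{supp}r .$$

A *witness* is a rational point of $K\setminus C$.

**Lemma 1.** *From a witness one can compute, in polynomial time, an extreme ray of $K$ that is not in $L$. If $L$ does not span $V$, then a witness can be computed in polynomial time.*

*Proof.* Write the witness as a nonnegative combination of extreme rays. They cannot all belong to $L$.

For the second claim, compute a strictly positive $z\in K$ and a vector $u\in V$ outside the span of $L$. Choose $\varepsilon>0$ with $z+\varepsilon u\ge0$. Both $z$ and $z+\varepsilon u$ lie in $K$, and at least one of them lies outside the span of $L$. ∎

The next lemma supplies a hyperplane that guides the analysis. The algorithm never computes it.

**Lemma 2.** *Suppose that $L$ spans $V$ and $C\ne K$. Then there is a linear function $\varphi$ on $V$, nonnegative on $C$, such that the set*

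$$J=\{r\in L\mid\varphi(r)=0\}$$

*satisfies $J\neq L$ and $U(J)=E$.*

*Proof.* The cone $C$ is polyhedral and full-dimensional in $V$, so it is the intersection of the halfspaces defined by its facets. Since $C\ne K$, some facet inequality $\varphi\ge0$ of $C$ is violated by a point of $K$. The corresponding set $J$ generates the facet, and hence spans the hyperplane $\ker\varphi$. In particular, $J\ne L$.

Suppose that $i\notin U(J)$. Then the coordinate $z_i$ vanishes on $\ker\varphi$, so $z_i=\lambda\varphi(z)$ on $V$ for some scalar $\lambda$. We have $\lambda\ne0$, because $z_i$ does not vanish on $K$. Evaluating at a member of $L\setminus J$ shows that $\lambda>0$. But then $\varphi=z_i/\lambda$ is nonnegative on $K$, a contradiction. ∎

For $R\subseteq L$, we define the following polynomial-time test.

> **TEST$(R)$.** For each $r\in L$ with $\operatorname{supp}r\subseteq U(R)$, let $\lambda>0$ be the largest number with $y_R-\lambda r\ge0$. Decide by linear programming whether $y_R-\lambda r\in C$. If it is not, report this point.

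Each point examined lies in $K$, so every reported point is a witness.

**Lemma 3.** *Let $\varphi$ and $J$ be as in Lemma 2, and let $R\subseteq J$. If some $r\in L\setminus J$ has its support in $U(R)$, then* TEST$(R)$ *reports a witness, and this witness has its support in $U(R)$.*

*Proof.* For this $r$ we have $\varphi(y_R-\lambda r)=-\lambda\varphi(r)<0$, whereas $\varphi$ is nonnegative on $C$. So the test reports a point. Every point that it examines has its support in $U(R)$. ∎

Lemma 3 is useful when some listed ray has few indices outside $U(R)$, since a few members of $J$ then cover these indices. The last lemma handles the opposite case.

**Lemma 4.** *Let $R\subseteq L$, let $U=U(R)$, and let $e\ge1$ be an integer. Suppose that every $r\in L$ whose support is not contained in $U$ satisfies $|\operatorname{supp}r\setminus U|>e$. If one such $r$ satisfies*

$$\operatorname{rk}(U\cup\operatorname{supp}r)<\operatorname{rk}U+e, \tag{1}$$

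*then a witness can be computed in polynomial time.*

*Proof.* Put $W=\operatorname{supp}r\setminus U$. Consider the images of the vectors $p_i$, $i\in W$, modulo the span of $\{p_i\mid i\in U\}$. By (1), they span a space of dimension at most $e-1$. Their convex hull contains the origin, since $\sum r_ip_i=0$.

By Carathéodory's theorem, the origin is a convex combination of at most $e$ of these images. Such a combination is found in polynomial time as a basic solution. It yields a vector $u\in V$ that is nonnegative outside $U$ and satisfies

$$1\le|\operatorname{supp}u\setminus U|\le e .$$

The vector $y_R$ is positive on $U$ and zero elsewhere. Hence we can choose $\mu$ so large that $z=u+\mu y_R\in K$, and $z$ agrees with $u$ outside $U$.

If $z$ were a nonnegative combination of members of $L$, then one of them would have between $1$ and $e$ nonzero components outside $U$. This is excluded by hypothesis, so $z$ is a witness. ∎

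We now combine the two cases.

*Proof of Theorem 1.* Let $E=\{0,1,\dots,m\}$. For $i\ge1$, let $p_i=(A_i,b_i)$, where $A_i$ is the $i$th row of $A$, and let $p_0=(0,1)$. Then

$$K=\{(z_0,y)\ge0\mid y^TA=0,\ y^Tb+z_0=0\}.$$

The extreme rays of $K$ with $z_0>0$, scaled so that $z_0=1$, are the vertices of $Q$. Those with $z_0=0$ are the extreme rays of its recession cone. Thus the given list is a set $L$ of $k$ extreme rays of $K$, each with at most $s+1$ nonzero components, and it is complete exactly when $C=K$.

Delete the coordinates that vanish on $K$. We have $\operatorname{rk}E\le n+1$. By Lemma 1, it suffices to find a witness whenever one exists, and we may assume that $L$ spans $V$. In particular, $U(L)=E$.

We call SEARCH$(\emptyset,\kappa)$, defined below, and stop as soon as any witness is found. If none is found, we report that the list is complete.

> **SEARCH$(R,e)$.**
>
> 1. Run TEST$(R)$. Put $U=U(R)$. If $U=E$, return.
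> 2. Let $L'$ consist of the members of $L$ whose support is not contained in $U$. Choose $r^*\in L'$ minimizing $t=|\operatorname{supp}r^*\setminus U|$.
> 3. If $t\le e$, run TEST$(R\cup R')$ for every $R'\subseteq L$ with $|R'|\le e$. Then call SEARCH$(R\cup\{r^*\},e)$.
> 4. If $t>e$ and some $r\in L'$ satisfies (1), compute a witness by Lemma 4. If $t>e$ and no $r\in L'$ satisfies (1), call SEARCH$(R\cup\{r\},e-1)$ for every $r\in L'$.

*The parameter $e$ stays positive.* If $\kappa=s+1$, then $t\le e$ always holds and $e$ never changes. Otherwise $\kappa=\lceil\sqrt{2n+2}\,\rceil$, and we claim that every call satisfies

$$\operatorname{rk}E-\operatorname{rk}U(R)<\frac{e(e+1)}2. \tag{2}$$

The first call does, because $\kappa(\kappa+1)>2n+2$. Step 3 keeps $e$ and does not increase the left side. A call made in Step 4 lowers the right side by $e$. It lowers the left side by at least $e$, because (1) fails. This proves (2). The left side is nonnegative, so no call has $e=0$.

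*The answer is correct.* Every reported point is a witness, so nothing is reported when $C=K$. Suppose that $C\ne K$, and fix $J$ as in Lemma 2. We show, by induction on $|E\setminus U(R)|$, that every call with $R\subseteq J$ finds a witness. This applies to the first call, where $R=\emptyset$. There are four cases.

- Suppose that $U=E$. Since $J\ne L$, Step 1 finds a witness by Lemma 3.
- Suppose that $t\le e$ and $r^*\in J$. Then the induction hypothesis applies to the call made in Step 3.
- Suppose that $t\le e$ and $r^*\notin J$. Since $U(J)=E$, each of the $t$ indices in $\operatorname{supp}r^*\setminus U$ lies in the support of a member of $J$. Choosing one member for each index gives $R'\subseteq J$ with $|R'|\le e$ and $\operatorname{supp}r^*\subseteq U(R\cup R')$. By Lemma 3, TEST$(R\cup R')$ finds a witness.
- Suppose that $t>e$. Since $U(J)=E\ne U$, there is some $r\in J\cap L'$. Step 4 either computes a witness directly or calls SEARCH$(R\cup\{r\},e-1)$. The induction hypothesis applies to that call.

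*The running time.* Let $T(e)$ be the largest number of tests run by a call with parameter $e$, including its recursive calls. Put $T(0)=0$.

The set $U$ grows with every recursive call. Hence a sequence of calls linked by Step 3 has at most $|E|+1$ members. Each member runs at most $k^e+2\le3k^e$ tests itself. Only the last member can reach Step 4, where it makes at most $k$ calls with parameter $e-1$. Therefore

$$T(e)\le3(|E|+1)k^e+k\,T(e-1),$$

and by induction $T(\kappa)\le3\kappa(|E|+1)k^\kappa$.

Every call runs at least one test. A test, and the remaining work in one call, each take time polynomial in $k$ and $\ell$. This proves the first assertion.

For the second, obtain one generator by linear programming. Then apply the algorithm repeatedly, taking for $s$ the largest support size in the current list. After $v$ applications it reports that the list is complete. By the theorem of Gleeson and Ryan, the supports of the listed vertices are the minimally infeasible subsystems. ∎

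## 2. Small Subsystems and the Role of Extreme Directions

When $b$ is negative, Lemma 2 also restricts the sizes that minimally infeasible subsystems can have.

**Theorem 2.** *Suppose that $Ax\le b$ is infeasible and that every component of $b$ is negative. Let $s\ge2$. Then all minimally infeasible subsystems have at most $s$ inequalities if and only if both of the following hold:*

1. *the vertices of $Q$ with at most $s$ nonzero components have the same linear span as $Q$;*
2. *no minimally infeasible subsystem has more than $s$ and at most $s(s-1)$ inequalities.*

*For fixed $s$, these conditions can be checked in polynomial time. For $s\ge3$, the number $s(s-1)$ cannot be lowered.*

For general $b$, the same question is hard already when $s=2$. The construction that shows this also explains why Theorem 1 has to count extreme directions.

**Theorem 3.** *It is NP-hard to decide whether an infeasible system $Ax\le b$ has a minimally infeasible subsystem with more than two inequalities. Moreover, let $u$ be the number of minimally infeasible subsystems and let $\sigma$ be their largest size. No algorithm lists them and halts, for all infeasible systems, within time*

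1. *$(m+u)^{g(\sigma)}\ell^{O(1)}$ for some function $g$, unless* P = NP*; or*
2. *$(m+u)^{o(n/\log n)}\ell^{O(1)}$, unless the Exponential Time Hypothesis fails.*

The Exponential Time Hypothesis asserts that there is an $\varepsilon>0$ such that 3-SAT with $N$ variables cannot be decided in time $2^{\varepsilon N}$. The idea behind Theorem 3 is due to Khachiyan et al. [12], who use short negative cycles to block conflicting literals. We give a brief algebraic version in order to keep track of $n$ and $\sigma$.

*Proof of Theorem 2.* Use the cone $K=\{y\ge0\mid y^TA=0\}$, with its identically zero coordinates deleted. Since $b$ is negative, $Q$ is a polytope whose vertices represent all extreme rays of $K$. The two conditions are therefore necessary.

Conversely, let $L$ be the set of extreme rays with at most $s$ nonzero components. Suppose that condition 1 holds and that $C\neq K$. We show that condition 2 fails.

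Take $J$ from Lemma 2, and let $r\in L\setminus J$. Choose an inclusion-minimal $R\subseteq J$ with $\operatorname{supp}r\subseteq U(R)$. Then $t=|R|\le s$ and $|U(R)|\le ts$. By minimality, each member of $R$ is nonzero at an index where all the others vanish, so $R$ is linearly independent. Also $r$ is outside the span of $R$, since $\varphi(r)>0$.

Thus the rows of $A$ indexed by $U(R)$ have at least $t+1$ independent linear dependencies, and

$$\operatorname{rk}U(R)\le ts-t-1 .$$

By Lemma 3 there is a witness with support in $U(R)$. Hence some extreme ray outside $L$ has its support in $U(R)$. This support has more than $s$ elements, and at most

$$\operatorname{rk}U(R)+1\le t(s-1)\le s(s-1).$$

So condition 2 fails.

Both conditions can be checked by examining all sets of at most $s(s-1)$ inequalities and computing the span of $Q$.

For sharpness, let $s\ge 3$ and take a directed cycle with $s$ arcs. For each of its arcs, add a return path with $s-1$ arcs through new nodes. Impose $x_i-x_j\le-1$ for each arc $(i,j)$ of the resulting digraph. The minimally infeasible subsystems are the directed cycles. These are the original cycle, the $s$ cycles formed by an arc and its return path, and one cycle with $s(s-1)$ arcs formed by all the return paths. The incidence vector of the long cycle is the sum of those of the $s$ return cycles, minus that of the original cycle. So condition 1 holds, and the only size exceeding $s$ is $s(s-1)$. ∎

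*Proof of Theorem 3.* Consider a formula with $c\ge2$ clauses of at most three literals, in which each variable occurs at most three times. Satisfiability of such formulas is NP-hard, by a linear-size reduction from 3-SAT [15]. By the sparsification theorem [9], it cannot be decided in time $2^{o(c)}$ under the Exponential Time Hypothesis.

Call two literal occurrences a *conflict* if they are complementary. There are $O(c)$ conflicts, and we may assume that there is at least one.

We specify $A$ and $b$ through the multipliers of the inequalities. There is one multiplier $w$, one multiplier $y_i$ for each literal occurrence $i$, and two multipliers $\alpha_\tau,\beta_\tau$ for each conflict $\tau=(i,j)$. The columns of $A$ are given by the equations

$$\sum_{i\in D}y_i=w\quad\text{for each clause }D,\qquad \alpha_\tau-\beta_\tau=y_i-y_j\quad\text{for each conflict }\tau=(i,j).$$

The vector $b$ is given by the linear form

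$$f=-w+2\sum_{\tau=(i,j)}(y_i+y_j-\alpha_\tau-\beta_\tau).$$

Thus $m$ and $n$ are $\Theta(c)$. The minimally infeasible subsystems are the supports of those extreme rays of the cone of nonnegative solutions on which $f<0$.

For each conflict, the vector with $\alpha_\tau=\beta_\tau=1$ and no other nonzero component is an extreme ray with $f=-4$. We call its support a *conflict pair*. By minimality of supports, every other extreme ray has $\alpha_\tau\beta_\tau=0$ for all $\tau$. It then has $\alpha_\tau+\beta_\tau=|y_i-y_j|$ and $w>0$. After scaling to $w=1$, it satisfies

$$f=-1+4\sum_{\tau=(i,j)}\min\{y_i,y_j\}.$$

Each clause contains an occurrence $i$ with $y_i\ge1/3$. If the formula is unsatisfiable, two of these occurrences conflict, so $f\ge1/3$. In that case the conflict pairs are the only minimally infeasible subsystems.

If the formula is satisfiable, choose one true occurrence in each clause. Give $w$ and the chosen occurrences the value $1$, and the other occurrences the value $0$. Solve for $\alpha$ and $\beta$ with $\alpha_\tau\beta_\tau=0$. This solution has $f=-1$, so its support is an infeasible subsystem, and it contains no conflict pair. A minimally infeasible subsystem inside it involves $w$ and an occurrence from each clause, so it has more than two inequalities. This proves NP-hardness.

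For an unsatisfiable formula we have $\sigma=2$ and $u=O(c)$. A listing algorithm with the first time bound would then halt in polynomial time, and one with the second would halt in time $2^{o(c)}$. Run it for that long, and declare the formula unsatisfiable exactly when it halts having listed only the conflict pairs. This decides satisfiability within the same time, which proves both assertions. ∎
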